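# The Cost of Making a System of Linear Inequalities Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

S. Fujishige introduced *greedy systems of linear inequalities*, from which lexicographically optimal solutions can be read off one coordinate at a time, and observed that every polytope has such a system. We ask how hard it is to recognize one and to construct one. A feasible system is shown to be greedy as soon as the defining condition holds for the sums of two of its members, so rational greedy systems can be recognized in polynomial time. From a feasible rational system of size $L$, the unique minimal greedy system can be computed in time $N^2L^{O(1)}$, where $N$ is the number of its inequalities. For a full-dimensional polytope this lists the facets of all its coordinate projections. Under the Strong Exponential Time Hypothesis (SETH) the exponent two is optimal: no algorithm produces a greedy system in time $N^{2-\varepsilon}L^{O(1)}$. For polytopes having a greedy system with $\{0,\pm1\}$ coefficients and integral right-hand sides, SETH excludes every exponent below $3/2$, and hence polynomial delay.

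**Keywords:** Greedy system, coordinate projection, Fourier-Motzkin elimination, enumeration, Strong Exponential Time Hypothesis

## 1. Introduction

This note starts from a paper of S. Fujishige [3], where a system of linear inequalities is called *greedy* if its consequences can be derived from it without cancellation of coefficients. For a greedy system describing a polytope, a simple procedure finds the lexicographically maximum solution for any signed ordering of the variables [3, Theorem 3.2]. Fujishige used this to explain the theorem of K. Murota and A. Tamura [12] on integral subgradients of integrally convex functions. In a footnote he remarks that any polytope in $\mathbb{R}^n$ can be given a greedy system by collecting the facets of its $2^n-1$ coordinate projections.

We ask *what it costs to tell whether a system is greedy, and to make it greedy if it is not*. The number $N$ of inequalities needed may be exponential in the input size $L$, so the cost should be measured in both $N$ and $L$. The footnote gives no good bound, since it visits all coordinate subsets even when $N$ is small. There are also reasons to expect hardness. Total dual integrality, another condition on how consequences are derived, is coNP-complete to recognize [2]. Moreover, H. R. Tiwary [17] proved that the facets of a single coordinate projection cannot be listed in output-polynomial time unless P = NP.

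We show that, for feasible rational systems, greediness can nevertheless be recognized in polynomial time, and that the minimal greedy system can be computed in time $N^2L^{O(1)}$. Thus the projections are tractable when taken all together. Our main result is that, under SETH, the exponent of $N$ cannot be lowered. The same lower bound applies to the chain of irredundant projections computed by Fourier-Motzkin elimination with redundancy removal, as in [7].

The upper bound belongs to a known family of completion arguments. For a linear subspace, the minimal greedy system consists of the signed circuits of a linear matroid, which can be listed in incremental polynomial time by results of Seymour [16] and Khachiyan et al. [8]. Our criterion adapts the norm-reduction argument used for Graver test sets (see Hemmecke [5]), and it resembles the midpoint criterion for integral convexity in [14, Theorem 2.1]. Here subspaces are replaced by arbitrary polyhedra.

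As for lower bounds, Capelli and Strozecki [1] conditionally separated the exponents of incremental polynomial time by means of padded satisfiability problems. A. Mary [9] recently showed that SETH excludes polynomial delay for minimal transversals of hypergraphs of dimension at most four. His lower bounds on the exponent of the output size are within a constant factor of the known upper bounds. For greedy systems the two exponents coincide. Splitting the variables of a formula into blocks, as we do, is standard [10]. The new ingredient is a system in which the full cancellation uses every inequality, while every other irreducible combination uses at most about half of them.

Section 2 fixes terminology and describes the minimal greedy system. Section 3 treats recognition and completion, and Section 4 proves the matching lower bound. Section 5 deals with polytopes given by signed-set functions, and Section 6 states what remains open.

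## 2. Definitions and Preliminaries

Throughout, $V$ is a finite set with $|V|=n$, and $P\subseteq\mathbb{R}^V$ is a polyhedron, not necessarily bounded, with $\emptyset\ne P\neq\mathbb{R}^V$. For $U\subseteq V$ we write $x(U)=\sum_{v\in U}x(v)$, and $P_U$ denotes the projection of $P$ to $\mathbb{R}^U$.

### 2.1. Greedy systems

A vector $y$ *conforms* to $z$ if $y(v)\ne0$ implies $y(v)z(v)>0$. Two vectors *conflict* if they have opposite signs in some coordinate.

We identify the inequality $\langle z,x\rangle\le\beta$ with the pair $(z,\beta)$. The words "conform" and "conflict" apply to inequalities through their left-hand sides. A *system* for $P$ is a finite set $\mathcal S$ of inequalities with solution set $P$. By the Farkas Lemma, the inequalities valid for $P$ form the cone $\mathcal K$ generated by $\mathcal S$ and $(\mathbf 0,1)$.

We say that $\mathcal S$ *conformally generates* $(z,\beta)$ if

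$$
(z,\beta)=\sum_j\lambda_j(z_j,\beta_j)+(\mathbf 0,\delta),\qquad \lambda_j\ge0,\ \ \delta\ge0, \tag{2.1}
$$

where each $(z_j,\beta_j)$ belongs to $\mathcal S$ and conforms to $z$. The system is *greedy* if it conformally generates every member of $\mathcal K$. When $P$ is bounded and every inequality of $\mathcal S$ supports $P$, which is the setting of [3], this is Assumption (A\*) of that paper.

### 2.2. Elementary inequalities

Let $\mathcal K(z)$ be the cone of valid inequalities conforming to $z$. It is polyhedral, and it is pointed because $(\mathbf 0,-1)\notin\mathcal K$.

A valid inequality $(z,\beta)$ with $z\ne\mathbf 0$ is *elementary* if it spans an extreme ray of $\mathcal K(z)$. Equivalently, whenever it is a sum of two valid inequalities conforming to it, both are multiples of it. Let $\mathcal E(P)$ be the set of elementary inequalities with $\|z\|_1=1$, and put $N=|\mathcal E(P)|$. This number is finite, as there are finitely many cones $\mathcal K(z)$.

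The next lemma is a form of the conformal decomposition theorem, due to Rockafellar [15] for subspaces; for cones see Müller and Regensburger [11].

**Lemma 2.1:** *A system for $P$ is greedy if and only if it contains a positive multiple of every member of $\mathcal E(P)$. Moreover, $\mathcal E(P)$ is itself a greedy system for $P$.*

(Proof) Each extreme ray of $\mathcal K(z)$ is spanned by $(\mathbf 0,1)$ or by an elementary inequality, since $\mathcal K(y)\subseteq\mathcal K(z)$ whenever $y$ conforms to $z$. Hence $\mathcal E(P)$ conformally generates all valid inequalities, and in particular it describes $P$. Conversely, if $(z,\beta)$ in (2.1) is elementary, then every term on the right is a nonnegative multiple of it. □

We call $\mathcal E(P)$ the *minimal greedy system* of $P$. It has the following geometric meaning.

**Lemma 2.2:** *The left-hand sides of the elementary inequalities are the outer facet normals of $P+[-1,1]^V$. If $P$ is full-dimensional, an inequality is elementary if and only if it defines a facet of $P_U$ for some $U\subseteq V$.*

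(Proof) Let $(z,\beta)$ be valid with $z\neq\mathbf 0$. Put $F=\{x\in P\mid\langle z,x\rangle=\beta\}$ and $U=\{v\mid z(v)\ne0\}$. If $F=\emptyset$, a positive multiple of $(\mathbf 0,1)$ can be split off, and $(z,\beta)$ is not elementary. For $F\ne\emptyset$ we claim that $(z,\beta)$ is elementary if and only if

($*$) every linear form $d$ that is supported in $U$ and constant on $F$ is a multiple of $z$.

Let such a $d$ have value $\gamma$ on $F$. The vector $z$ lies in the relative interior of the normal cone of $F$, and $d$ lies in the span of this cone. So for small $\eta>0$ both $(z\pm\eta d,\beta\pm\eta\gamma)$ are valid and conform to $z$. Hence an elementary inequality satisfies ($*$). Conversely, if $(z,\beta)$ is a sum of two members of $\mathcal K(z)$, both are tight on $F$, and ($*$) makes them multiples of $(z,\beta)$.

The face of $P+[-1,1]^V$ maximizing $z$ is a translate of the sum of $F$ and the cube in the coordinates outside $U$. It is a facet exactly when ($*$) holds. For full-dimensional $P$, condition ($*$) says that $F$ projects onto a facet of $P_U$. It also holds whenever $(z,\beta)$ defines a facet of $P_{U'}$ with $U'\supseteq U$. □

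For example, the simplex $\{x\ge\mathbf 0\mid x(V)\le1\}$ has $N=2^n-1+n$.

### 2.3. Complexity

Input systems are rational, and $L$ denotes their binary size. Algorithms are deterministic and run on a random access machine. Listing $\mathcal E(P)$ with polynomial delay would give total time $NL^{O(1)}$.

SETH [6] asserts that for every $\delta>0$ there is an $r$ such that satisfiability of $r$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

We use the algorithmic Carathéodory theorem [4, Section 6.5]. Suppose that a rational polytope has vertices of polynomial size and that linear functions can be optimized over it in polynomial time. Then any rational point of it can be written as a convex combination of its vertices in polynomial time.

## 3. Recognition and Completion

Greediness refers to all nonnegative combinations of the inequalities. It is enough to look at sums of two.

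**Theorem 3.1:** *A system $\mathcal S$ for $P$ is greedy if and only if it conformally generates the sum of any two conflicting members of $\mathcal S$. Consequently, whether a feasible rational system is greedy can be decided in polynomial time.*

(Proof) Necessity is clear. For sufficiency write $\mathcal S=\{(z_j,\beta_j)\}$ and let $(y,\gamma)$ be valid. The linear program

$$
\text{Minimize }\ \sum_j\lambda_j\|z_j\|_1\quad\text{subject to }\ \sum_j\lambda_jz_j=y,\ \ \sum_j\lambda_j\beta_j\le\gamma,\ \ \lambda\ge\mathbf 0 \tag{3.1}
$$

is feasible and bounded below. Let $\lambda$ be an optimal solution.

Suppose that $\lambda_a,\lambda_b>0$ and that $z_a,z_b$ conflict. Let $\mu$ be the coefficients in a representation (2.1) of $(z_a+z_b,\beta_a+\beta_b)$. Since this representation has no cancellation,

$$
\sum_j\mu_j\|z_j\|_1=\|z_a+z_b\|_1<\|z_a\|_1+\|z_b\|_1 .
$$

Decrease $\lambda_a$ and $\lambda_b$ by $\eta=\min\{\lambda_a,\lambda_b\}$ and add $\eta\mu$. The result is feasible for (3.1) and has a smaller objective value, a contradiction.

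Thus no two vectors used by $\lambda$ conflict, and so each of them conforms to $y$. Hence $\mathcal S$ is greedy. Finally, the condition for one pair is a linear feasibility problem, and there are fewer than $|\mathcal S|^2$ pairs. □

To complete a system we need to process a pair at a cost independent of the number of inequalities already found.

**Lemma 3.2:** *Given a rational system of size $L$ for $P$ and a rational valid inequality $(z,\beta)$, one can find in polynomial time a subset of $\mathcal E(P)$ that conformally generates $(z,\beta)$. Its members have size $L^{O(1)}$, whatever the size of $(z,\beta)$.*

(Proof) If $z=\mathbf 0$, take the empty set. Otherwise compute a point $x^*$ of size $L^{O(1)}$ that maximizes $z$ over $P$. Let $C$ be the cone generated by the left-hand sides of the input inequalities tight at $x^*$. Then $y\in C$ if and only if $(y,\langle y,x^*\rangle)$ is valid. Put

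$$
\Pi=\{y\in C\mid y\text{ conforms to }z,\ \|y\|_1=1\}.
$$

The norm is linear on the vectors conforming to $z$, so $\Pi$ is a polytope, and it contains $z/\|z\|_1$. It is a linear image of an explicitly given polyhedron of size $L^{O(1)}$, whose description involves only input coefficients and the signs of $z$. Hence its vertices have size $L^{O(1)}$, and we can write $z/\|z\|_1$ as a convex combination of vertices in polynomial time.

The inequalities $(y,\langle y,x^*\rangle)$ with $y\in\Pi$ generate the face of $\mathcal K(z)$ consisting of the inequalities tight at $x^*$. Those coming from vertices of $\Pi$ span extreme rays of this face and are therefore elementary. Since $\beta\ge\langle z,x^*\rangle$, we obtain (2.1). □

To *insert* a valid inequality into a list $\mathcal G$ means to apply Lemma 3.2 to it, always with the input system, and to append those resulting members of $\mathcal E(P)$ that are not yet in $\mathcal G$.

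**Algorithm** Greedy_Completion
**Input:** A rational system $\mathcal S$ for $P$.
**Output:** The minimal greedy system $\mathcal E(P)$.
**Step 1:** Start with an empty list $\mathcal G$ and insert every member of $\mathcal S$.
**Step 2:** For $j=2,3,\dots$, as long as $j\le|\mathcal G|$, do the following. For each $i<j$, insert the sum of the $i$th and $j$th members of $\mathcal G$ if they conflict.
**Step 3:** Return $\mathcal G$.

**Theorem 3.3:** Greedy_Completion *returns $\mathcal E(P)$ in time $N^2L^{O(1)}$. For each $j\le N$, it finds $j$ members within time $j^2L^{O(1)}$.*

(Proof) We always have $\mathcal G\subseteq\mathcal E(P)$, so the algorithm stops. After Step 1 the list consists of valid inequalities that imply $\mathcal S$, so it is a system for $P$. At the end it is greedy by Theorem 3.1, and hence equals $\mathcal E(P)$ by Lemma 2.1.

With $\mathcal G$ also stored in a trie, an insertion takes time $L^{O(1)}$. While $|\mathcal G|\le j$, at most $|\mathcal S|+\binom j2$ insertions are started. Both time bounds follow. □

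By Lemma 2.2, the facets of the Minkowski sum of $P$ and a cube are listed within the same bound.

## 4. The Exponent Two Is Optimal

We construct, from a formula with $\nu$ variables, a polytope whose minimal greedy system displays every satisfying assignment. If there is no such assignment, the system will have only about $2^{\nu/2}$ members.

### 4.1. Intersection with a box

Our construction first gives an unbounded polyhedron, so we need to control the effect of adding bounds. (For subdifferentials of integrally convex functions, elimination in the presence of a box is studied in [13].)

Let $B$ be a bounded box meeting $P$. Its support function $h_B(y)=\max\{\langle y,x\rangle\mid x\in B\}$ is linear on each orthant. For $\theta\in[0,1]^V$, let $\theta z$ denote the componentwise product and put

$$
\tau_\theta(z,\beta)=(\theta z,\ \beta+h_B(\theta z-z)).
$$

If $(z,\beta)$ is valid for $P$, this inequality is valid for $P\cap B$. We call it a *truncation* of $(z,\beta)$ when $\theta\in\{0,1\}^V$. An inequality with $s$ nonzero coefficients has at most $2^s$ truncations.

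**Lemma 4.1:** *If $\mathcal S$ is a greedy system for $P$, then the truncations of its members, together with the $2n$ bounds defining $B$, form a greedy system for $P\cap B$.*

(Proof) Let $(y,\gamma)$ be valid for $P\cap B$. By the Farkas Lemma there is an inequality $(z,\beta)$ valid for $P$ with $\gamma\ge\beta+h_B(y-z)$. Put $\theta(v)=\min\{1,y(v)/z(v)\}$ if $y(v)z(v)>0$, and $\theta(v)=0$ otherwise. Then $y-\theta z$ conforms to $y$ and does not conflict with $\theta z-z$. Therefore

$$
(y,\gamma)=\tau_\theta(z,\beta)+\bigl(y-\theta z,\ h_B(y-\theta z)\bigr)+(\mathbf 0,\delta')
$$

for some $\delta'\ge0$. The middle term is a nonnegative combination of bounds conforming to $y$.

Represent $(z,\beta)$ as in (2.1). Write $\theta$ as a convex combination $\sum_l\alpha_l\theta_l$ of $\{0,1\}$-vectors, which necessarily vanish wherever $\theta$ does. All vectors $\theta_lz_j-z_j$ conform to $-z$, so

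$$
\tau_\theta(z,\beta)=\sum_{l,j}\alpha_l\lambda_j\,\tau_{\theta_l}(z_j,\beta_j)+(\mathbf 0,\delta).
$$

Each $\theta_lz_j$ conforms to $y$, because $y$ and $z$ have the same sign wherever $\theta$ is positive. □

### 4.2. Polytopes from formulas

Consider inequalities $\langle g_i,t\rangle\le\beta_i$ $(i\in I)$ with integral data, in variables $t\in\mathbb{R}^T$. For $\mu\in\mathbb{R}^I$ put $g(\mu)=\sum_i\mu_ig_i$.

A nonzero vector $\lambda\ge\mathbf 0$ is *rigid* if its multiples are the only $\mu\in\mathbb{R}^I$ such that $\mu$ vanishes wherever $\lambda$ does and $g(\mu)$ vanishes wherever $g(\lambda)$ does. Up to scaling there are at most $2^{|I|+|T|}$ rigid vectors.

We call the inequalities a *$(p,\kappa)$-gadget* if $|I|=p>\kappa$ and the following conditions hold.

- **(G1)** $\sum_ig_i=\mathbf 0$ and $\sum_i\beta_i=-1$.
- **(G2)** For each $j\in I$ there is $t\in[-1,1]^T$ with $\langle g_j,t\rangle\le\beta_j+1$ and $\langle g_i,t\rangle\le\beta_i$ for all $i\ne j$.
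- **(G3)** Every rigid vector is a multiple of the all-one vector or has at most $\kappa$ nonzero entries.

Fix such a gadget and an integer $r$ with $3\le r\le\kappa$. Let $\varphi$ be an $r$-CNF formula with $\nu$ variables. After adding fewer than $p$ dummy variables, split the variables into $p$ equal blocks indexed by $I$. Let $D_i$ be the set of the $q=2^{\nu/p}$ truth assignments of block $i$, and let $W$ be the disjoint union of the sets $D_i$.

A *selection* is a subset of $W$ meeting each $D_i$ at most once. It is *full* if it has $p$ elements, so that full selections are the truth assignments for $\varphi$. It is *forbidden* if it has $r$ elements and makes all literals of some clause false. A full selection satisfies $\varphi$ if and only if it contains no forbidden selection.

Put $V=W\cup T$ and let $P_0$ be the set of $(x,t)\in\mathbb{R}^W\times\mathbb{R}^T$ satisfying

$$
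x(a)+\langle g_i,t\rangle\le\beta_i\qquad(i\in I,\ a\in D_i), \tag{4.1}
$$

$$
x(a)\le0\quad(a\in W),\qquad\qquad x(C)\le-1\quad(C\text{ forbidden}). \tag{4.2}
$$

Define $P(\varphi)=P_0\cap[-2,2]^V$. This polytope is full-dimensional, since all inequalities are strict when $x\equiv-3/2$ and $t$ is taken from (G2). Its description has size $L=O(q^{r+1})$. Here and below, implied constants depend on the gadget.

**Lemma 4.2:** *Every elementary inequality of $P_0$ is a positive multiple of a member of* (4.2) *or has the form*

$$
\sum_{i:\,\lambda_i>0}\lambda_i\,x(a_i)+\langle g(\lambda),t\rangle\le\sum_i\lambda_i\beta_i \tag{4.3}
$$

*with $\lambda$ rigid and $a_i\in D_i$.*

(Proof) An elementary inequality $(z,\beta)$ is a nonnegative combination of (4.1) and (4.2). All coefficients of $x$ in these rows are nonnegative, and the rows (4.2) do not involve $t$. So if a row of (4.2) has positive weight, both that row and the rest of the combination conform to $z$. Then $(z,\beta)$ is a multiple of that row.

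Otherwise only (4.1) is used, say with weights $w\in\mathbb{R}^W$, and $w$ is also the $x$-part of $z$. Put $\lambda_i=w(D_i)$, so that the $t$-part of $z$ is $g(\lambda)$.

Let $d\in\mathbb{R}^W$ vanish wherever $w$ does, put $\mu_i=d(D_i)$, and suppose that $g(\mu)$ vanishes wherever $g(\lambda)$ does. For small $\eta>0$ the weights $w\pm\eta d$ give two valid inequalities that conform to $z$ and have average $(z,\beta)$. Hence $d$ is a multiple of $w$.

If $w$ were positive at two elements of one $D_i$, the difference of their unit vectors would be such a $d$, which is impossible. So the support of $w$ is a selection. The preceding paragraph now says that $\lambda$ is rigid. □

**Lemma 4.3:**
(a) *If a full selection $A$ satisfies $\varphi$, then $x(A)\le-1$ defines a facet of the projection $P(\varphi)_W$.*
(b) *If $\varphi$ is unsatisfiable, then $|\mathcal E(P(\varphi))|=O(q^\kappa)$.*

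(Proof) (a) By (G1), the inequality is the sum of the rows (4.1) for $a\in A$.

For $a\in A\cap D_j$, let $x^a$ be $0$ on $A\setminus\{a\}$ and $-1$ elsewhere. Together with the vector $t$ given by (G2) for $j$, it satisfies (4.1). It satisfies (4.2) because every forbidden selection has an element outside $A$.

The $p$ points $x^a$ lie on the hyperplane $x(A)=-1$, and their restrictions to $A$ are affinely independent. Fix one of them. Lowering any one of its coordinates in $W\setminus A$ to $-2$ preserves feasibility. In total we get $|W|$ affinely independent points of $P(\varphi)_W$ on the hyperplane.

(b) For the all-one vector $\lambda$, inequality (4.3) reads $x(A)\le-1$ with $A$ full. As $\varphi$ is unsatisfiable, $A$ contains a forbidden selection $C$, and $C\ne A$ since $r<p$. The inequality is the sum of $x(C)\le-1$ and $x(A\setminus C)\le0$, so it is not elementary.

By Lemma 4.2 and (G3), $P_0$ therefore has $O(q^r+q^\kappa)=O(q^\kappa)$ elementary inequalities up to scaling. Each has at most $p+|T|$ nonzero coefficients and thus $O(1)$ truncations. The claim follows from Lemmas 4.1 and 2.1. □

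**Lemma 4.4:** *Consider a sequence of $(p,\kappa)$-gadgets with $p\to\infty$ and $p/\kappa\to\rho\in(1,\infty)$, and let $\gamma<\rho$ and $c$ be constants. Suppose that an algorithm, given the above description of any $P(\varphi)$ built from these gadgets, outputs in time $O(N^\gamma L^c)$ a list containing all facet-defining inequalities of $P(\varphi)_W$ up to scaling. Then SETH fails.*

(Proof) We may assume $\gamma,c\ge1$. Choose $\delta>0$ with $\gamma/\rho<1-\delta$. Given $r\ge3$, fix a gadget of the sequence with

$$
r\le\kappa\qquad\text{and}\qquad\gamma\kappa+c(r+1)\le(1-\delta)p .
$$

For an $r$-CNF formula $\varphi$, construct the description of $P(\varphi)$ in time $q^{r+1}\nu^{O(1)}$. By Lemma 4.3(b) there is a constant $C_r$ such that, if $\varphi$ is unsatisfiable, the algorithm stops within

$$
C_r\,q^{\gamma\kappa+c(r+1)}\le C_r\,2^{(1-\delta)\nu}
$$

steps. Run it for this many steps. If it has not stopped, $\varphi$ is satisfiable. If it has stopped, search its output for an inequality whose support is a full selection satisfying $\varphi$. By Lemma 4.3(a), there is one exactly when $\varphi$ is satisfiable.

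This decides satisfiability in time $2^{(1-\delta)\nu}\nu^{O(1)}$, with $\delta$ independent of $r$. □

### 4.3. Gadgets with ratio two

It remains to find gadgets in which $p/\kappa$ approaches two. The obvious candidate, a chain of difference constraints, is of no use, because the sum along almost the whole chain is rigid. We use two groups of inequalities joined by a linking inequality. The coefficients are chosen so that a rigid combination involving the link uses either a whole group or at most one member of it.

Let $k\ge2$, let $T$ be the disjoint union of two $k$-element sets $T_1$ and $T_2$, and put $I=\{0\}\cup T$. The inequality indexed by $0$ is

$$
t(T)\le-1, \tag{4.4}
$$

and the inequality indexed by $i\in T_s$ $(s=1,2)$ is

$$
(k-1)\,t(i)-t(T_s)\le0. \tag{4.5}
$$

**Lemma 4.5:** *Inequalities* (4.4) *and* (4.5) *form a $(2k+1,\,k+2)$-gadget.*

(Proof) The sum of (4.5) over $i\in T_s$ is $-t(T_s)\le0$, which gives (G1). For (G2), take $t=\mathbf 0$ if $j=0$. If $j\in T_s$, let $t$ be $-1/(k-1)$ on $T_s\setminus\{j\}$ and zero elsewhere.

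For (G3), note that

$$
g(\mu)(v)=\mu_0+(k-1)\mu_v-\mu(T_s)\qquad(v\in T_s). \tag{4.6}
$$

Let $\lambda$ be rigid with more than $k+2$ nonzero entries. Then it has at least two nonzero entries in each of $T_1$ and $T_2$. Fix $s$ and put

$$
S=\{v\in T_s\mid\lambda_v>0\},\qquad Z=\{v\in T_s\mid g(\lambda)(v)=0\}.
$$

If $\mu\neq\mathbf 0$ is supported in $S$, then $g(\mu)$ vanishes outside $T_s$, and $\mu$ is not a multiple of $\lambda$. By rigidity, therefore,

($**$) no nonzero $\mu$ supported in $S$ has $g(\mu)(v)=0$ for all $v\in Z$.

So the linear forms $\mu\mapsto g(\mu)(v)$ $(v\in Z)$ have rank $|S|\ge2$ on $\mathbb{R}^S$.

By (4.6), $\lambda$ has a common value $\alpha$ on $Z$. If $\alpha=0$, then $Z\cap S=\emptyset$, and all these forms equal $-\mu(S)$, contrary to the rank. Hence $\alpha>0$ and $Z\subseteq S$, and the rank forces $Z=S$. Now (4.6) gives

$$
\lambda_0=(|S|-k+1)\,\alpha .
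$$

If $\lambda_0=0$, the restriction of $\lambda$ to $S$ contradicts ($**$). Thus $\lambda_0>0$, which implies $|S|=k$ and $\alpha=\lambda_0$. As this holds for both values of $s$, the vector $\lambda$ is constant. □

**Theorem 4.6:** *Assume SETH, and let $\varepsilon>0$ and $c$ be constants. No algorithm, given a rational system of size $L$ for a full-dimensional polytope $P$, always outputs a greedy system for $P$ in time $O(N^{2-\varepsilon}L^c)$, where $N=|\mathcal E(P)|$. In particular, $\mathcal E(P)$ cannot be listed with polynomial delay.*

(Proof) By Lemmas 2.1 and 2.2, every greedy system for $P(\varphi)$ contains the facet-defining inequalities of $P(\varphi)_W$ up to scaling. Apply Lemma 4.4 to the gadgets of Lemma 4.5, for which $\rho=2$. □

Fourier-Motzkin elimination combines quadratically many pairs of inequalities at each step. The same instances show that no other method for computing its irredundant output avoids this cost in the worst case.

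**Corollary 4.7:** *For a full-dimensional polytope $P$ given by a rational system of size $L$, and an ordering $(v_1,\dots,v_n)$ of $V$, let $M$ be the total number of facets of the projections $P_{\{v_1,\dots,v_i\}}$ $(i=1,\dots,n)$. Under SETH, for no constants $\varepsilon>0$ and $c$ can these facets always be listed in time $O(M^{2-\varepsilon}L^c)$.*

(Proof) Order the variables of $P(\varphi)$ with $W$ first, so that $P(\varphi)_W$ is one of the projections. Lemma 2.2 gives $M\le nN\le LN$, and Lemma 4.4 applies as before. □

## 5. Polytopes Given by Signed-Set Functions

Call an inequality *ternary* if its coefficients belong to $\{0,\pm1\}$ and its right-hand side is an integer. The polytopes with a ternary greedy system are those covered by [3, Theorem 4.1]. They are defined by integer-valued signed-set functions, and their lexicographically optimal solutions are integral.

By Theorem 3.1, the hypothesis of that theorem can be tested in polynomial time from a list of the finite values of the signed-set function. One might hope that, within this class, the missing inequalities can also be supplied with polynomial delay. Theorem 4.6 does not decide this, since (4.5) has large coefficients. A different gadget does.

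Let $k\ge3$ be odd, and put $p=3k$, $I=\{0,\dots,p-1\}$ and $T=\{1,\dots,p-1\}$. Write $\pi_j=t(1)+\dots+t(j)$ for $j\in I$, so that $\pi_0=0$. With indices taken modulo $p$, consider

$$
\pi_2-\pi_0\le-1,\qquad\qquad\pi_{i+2}-\pi_i\le0\quad(i\in I\setminus\{0\}). \tag{5.1}
$$

These inequalities are ternary in $t$.

**Lemma 5.1:** *Inequalities* (5.1) *form a $(3k,2k)$-gadget. Every rigid vector is a positive multiple of some $\lambda\in\{0,1\}^I$ with $g(\lambda)\in\{0,\pm1\}^T$.*

(Proof) Take the mixed graph on $I$ with arcs $i\to i+2$ $(i\in I)$ and undirected edges $\{j-1,j\}$ $(j\in T)$. Since $p$ is odd, the arcs form one directed cycle.

Condition (G1) is immediate. If one right-hand side is raised by $1$, the system can be solved with equality by a potential $\pi$ whose values differ by at most $1$. This gives (G2).

For $\mu\in\mathbb{R}^I$, send $\mu_i$ units along the arc $i\to i+2$ and $-g(\mu)(j)$ units from $j-1$ to $j$. The edges form a spanning tree, and this correspondence is a bijection from $\mathbb{R}^I$ onto the space of circulations. A rigid vector corresponds to a circulation of minimal support. After scaling, this is the unit flow around a simple cycle that traverses its arcs forward. The second assertion follows.

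Suppose that such a cycle uses the arcs leaving $i$, $i+1$ and $i+2$. It enters each of $i+2$, $i+3$ and $i+4$ by an arc. From $i+3$ it can therefore go neither to $i+2$ nor to $i+4$, and so it uses the arc leaving $i+3$. By induction it uses all arcs. Every other such cycle thus omits at least one of any three consecutive arcs, and has at most $2k$ arcs. This proves (G3). □

**Theorem 5.2:** *Assume SETH, and let $\varepsilon>0$ and $c$ be constants. No algorithm outputs a greedy system in time $O(N^{3/2-\varepsilon}L^c)$ for every full-dimensional polytope that is given by a ternary system and has a ternary greedy system. In particular, polynomial delay is impossible on this class.*

(Proof) Build $P(\varphi)$ from (5.1). Its defining system is ternary. By Lemmas 4.2 and 5.1, every elementary inequality of $P_0$ is a positive multiple of a ternary one. Truncation with respect to an integral box preserves ternary inequalities. So by Lemma 4.1, $P(\varphi)$ has a ternary greedy system, whether or not $\varphi$ is satisfiable. Lemma 4.4 now applies with $\rho=3/2$. □

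## 6. Concluding Remarks

Greediness is decided by pairs of inequalities (Theorem 3.1). Running through the pairs makes a feasible rational system greedy in time quadratic in $N$, up to a polynomial in the input size (Theorem 3.3). Under SETH no smaller exponent is possible (Theorem 4.6). The two positive results do not require boundedness.

For polytopes with ternary greedy systems we have not determined the best exponent. Under SETH it lies between $3/2$ and $2$. Our hard instances are also not shown to be subdifferentials of integrally convex functions, the class that motivated [3]. We do not know whether the minimal greedy system of such a subdifferential can be listed from its facets with polynomial delay.
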